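# How Often Must a Task Communicate? Optimal Per-Task Communication in Distributed Multi-Task Relationship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task relationship learning couples tasks through a covariance matrix. When every task is stored on its own worker, this matrix also governs communication. The analysis of Liu, Pan and Ho summarizes it by a single separability parameter and charges all workers equally. In this paper, we ask how many times each individual worker has to be contacted to solve for the task weights. We answer this for every covariance matrix and for all workers at once, up to absolute constants. In high dimension, accuracy $\epsilon$ requires and can be reached with
$$\Theta\left(1+\frac{\log(1/\epsilon)}{\operatorname{arccosh}(1/r_i)}\right)$$
exchanges with worker $i$. Here $r_i$ is the multiple correlation of task $i$ with the other tasks, adjusted for the smoothness of the losses. For strongly related tasks, the cost is proportional to the square root of the task's variance inflation factor. Our basic algorithm takes a primal and a dual coordinate step together and needs no momentum. Its bound is never worse than that of accelerated coordinate descent, and can be better by a factor $\sqrt m$ with $m$ tasks. The lower bound holds for least squares, against arbitrary randomized protocols that exchange $o(d^2)$ bits in dimension $d$.

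## 1 Introduction

Related learning tasks often belong to different users or organizations, whose data cannot be pooled. Liu, Pan and Ho (2017) proposed DMTRL for this situation. A server maintains a task covariance $\Sigma=(\sigma_{ij})$ and alternates between updating it and solving for the task weights. The latter step, called the $W$-step, accounts for almost all of the communication. In each of its rounds, every worker receives one vector and returns one vector.

Their analysis ties the number of rounds to the task relationships through
$$\rho=\max_i\sum_j|\sigma_{ij}|/\sigma_{ii},$$
and suggests that more correlation means more communication. However, $\rho$ is a maximum over tasks, so one tightly coupled group raises the cost for everyone. It also belongs to the analysis of one particular algorithm. The owner of a single task may therefore ask: *given how my task relates to the others, how many times do I have to communicate?*

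The answer depends on how well that task can be predicted from all the others. Let $r_i^2$ be the fraction of its variance that they explain (Section 3 gives the definition), and put
$$\nu_i=\frac1{\sqrt{1-r_i^2}},\qquad \Lambda_i=\log\frac{\nu_i+1}{\nu_i-1}=2\operatorname{arccosh}\frac1{r_i}.$$
In regression analysis, $\nu_i^2$ is called the variance inflation factor. We make three contributions.

- We give an algorithm that reaches accuracy $\epsilon$ with at most $1+\frac{1+\nu_i}{2}\log\frac1\epsilon$ expected exchanges with worker $i$. A parallel variant uses $O(1+\Lambda_i^{-1}\log\frac1\epsilon)$ exchanges for small $\epsilon$ and keeps the round guarantee of DMTRL for smooth losses.
- We show that, on one distribution of least-squares instances, every worker $i$ must be contacted about $(2\Lambda_i)^{-1}\log\frac1\epsilon$ times. No span or oracle assumption is made. The parallel variant is thus optimal for every task up to an absolute constant, and the first algorithm is within a factor that tends to $2$ as $r_i\to1$.
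- We relate $\nu_i$ to the geometry of the learned task weights. We also show that $\rho$ does not determine the cost. A worker's cost can stay bounded while $\rho$ grows like $m$, and can be unbounded while $\rho\le2$.

## 2 Related Work

**Distributed multi-task learning.** DMTRL combines the formulation of Zhang and Yeung (2010) with the local subproblems of Ma et al. (2015). Smith et al. (2017) allow for stragglers and dropped workers. W. Wang et al. (2018) give accelerated methods for graph regularizers, in which all workers take part in every round. For the penalty that pulls all tasks toward their mean, Hanzely et al. (2020) determine the number of rounds under a span assumption. We treat every covariance and count the exchanges of each worker separately.

**Coordinate and splitting methods.** The best earlier bounds that we know on the total number of exchanges come from accelerated coordinate descent (Lin et al., 2015; Allen-Zhu et al., 2016; Nesterov and Stich, 2017). Section 6.3 compares them with ours. The closest algorithm is Point-SAGA (Defazio, 2016), which accelerates without momentum when all workers share one model. Our first algorithm extends that phenomenon to an arbitrary covariance. Its proof uses the monotonicity inequality behind projective splitting (Eckstein and Svaiter, 2008). Our second algorithm works with Peaceman–Rachford reflections in a diagonal metric, as in Giselsson and Boyd (2017), and with the control variates of Johnson and Zhang (2013). Hannah et al. (2018) showed that such control variates save a logarithmic factor on well-conditioned finite sums. We use the same effect for nearly independent tasks.

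**Communication lower bounds.** Arjevani and Shamir (2015) divide the odd and even links of a chain between two machines, and we borrow this device. Their multi-round bounds restrict the form of the algorithm, as do the recent bounds of Luo et al. (2026) and R. Wang (2026). Woodworth and Srebro (2016) treat a shared model accessed through oracles. To handle arbitrary messages, we use an induction in the style of pointer chasing (Nisan and Wigderson, 1993).

**Notation.** For a matrix $B$ with $m$ columns, $b_i$ or $B_i$ is its $i$-th column, and $\|B\|_M^2=\operatorname{tr}(BMB^T)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $e_i$ for a coordinate vector. Logarithms are natural.

## 3 Problem Statement

Worker $i\in[m]$ holds an empirical loss $f_i(w)=\frac1{n_i}\sum_j l^i_j(w^Tx^i_j)$ on $\mathbb R^d$, where the $l^i_j$ are real-valued and convex. The $W$-step minimizes
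$$P(W)=\sum_{i=1}^m f_i(w_i)+\frac\lambda2\operatorname{tr}(W\Omega W^T),\qquad \Omega=\Sigma^{-1}.$$
If $\Sigma\succeq0$ is singular, then $\Omega$ is its pseudoinverse and the rows of $W$ are restricted to its range. We assume $\sigma_{ii}>0$.

Let $f_i$ be $(1/\mu_i)$-smooth, where $\mu_i=0$ means that no smoothness is assumed. Define
$$M=\Sigma/\lambda+\operatorname{diag}(\mu_1,\dots,\mu_m).$$
We assume $M\succ0$. This covers smooth losses with any $\Sigma$, and arbitrary convex losses, such as the hinge loss, with nonsingular $\Sigma$.

**Definition 1.** For each task, set
$$\nu_i=\sqrt{M_{ii}(M^{-1})_{ii}}\ge1,\qquad r_i=\sqrt{1-\nu_i^{-2}},\qquad \Lambda_i=\log\frac{\nu_i+1}{\nu_i-1}\in(0,\infty].$$
Also set $\Gamma=\sum_i(1+\nu_i)$. For a random vector with covariance $M$, the number $r_i$ is the multiple correlation of coordinate $i$ with the other coordinates.

**Definition 2.** In an *exchange*, the server sends a message to a worker of its choice and the worker replies. A message may be any function of the sender's data, the messages it has received, and shared randomness. The parameters $\Sigma,\lambda,\mu_i$ are public, and the server produces the output. We write $N_i$ for the number of exchanges with worker $i$. A *round* is a batch of simultaneous exchanges.

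## 4 Dual Form with $\Omega$ Fixed and Error Certificates

The DMTRL server sees the dual variables only through $b_i(\alpha)=\frac1{n_i}\sum_j\alpha^i_jx^i_j$, so we work with these vectors directly. By smoothness, $h_i(b)=f_i^*(-b)-\frac{\mu_i}2|b|^2$ is closed and convex. The dual problem is to minimize
$$\Phi(B)=\frac1{2\lambda}\|B\|_\Sigma^2+\sum_if_i^*(-b_i)=\frac12\|B\|_M^2+\sum_ih_i(b_i).\tag{1}$$
It has a unique minimizer $B^*$, and $W^*=B^*\Sigma/\lambda$. We measure error by $\|B-B^*\|_M^2$. The next lemma connects this with the usual certificates.

**Lemma 1.** *(a) The duality gap of DMTRL at $\alpha$ is at least $\frac12\|B(\alpha)-B^*\|_M^2$.*

*(b) Let $W=B\Sigma/\lambda$ and $\delta=\|B-B^*\|_M$. Then*
$$\frac1{2\lambda}\|B-B^*\|_\Sigma^2\le P(W)-P(W^*)\le\frac{\delta^2}2+\begin{cases}\delta^2\sum_i\sigma_{ii}/(2\lambda\mu_i)&\text{if all }\mu_i>0,\\[2pt] 2L\delta\sum_i\sqrt{\sigma_{ii}/\lambda}&\text{if all }f_i\text{ are }L\text{-Lipschitz.}\end{cases}$$

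We call a protocol *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat B-B^*\|_M^2\le\epsilon$ on every instance with $\|B^*\|_M\le1$.

## 5 The Proposed Methodology

### 5.1 The Overall Framework

We first rescale the tasks so that the matrix and its inverse have the same diagonal. Put
$$t_i=M_{ii}/\nu_i,\qquad v_i=\sqrt{t_i}\,b_i,\qquad A_{ij}=M_{ij}/\sqrt{t_it_j},\qquad g_i(v)=h_i(v/\sqrt{t_i}).$$
Then $\|V\|_A=\|B\|_M$, and
$$A_{ii}=(A^{-1})_{ii}=\nu_i,\qquad -(V^*A)_i\in\partial g_i(v_i^*).\tag{2}$$
In both algorithms, a worker that receives a vector $z$ replies with
$$\operatorname{prox}_i(z)=\arg\min_v\ g_i(v)+\tfrac12|v-z|^2 .$$

> **Algorithm 1 (one worker at a time).** Start from $V=0$ and repeat $T$ times:
> 1. Draw $i$ with probability $(1+\nu_i)/\Gamma$.
> 2. Send $z=v_i-(VA)_i$ to worker $i$, and set $\delta=\operatorname{prox}_i(z)-v_i$.
> 3. Update $V\leftarrow V+\dfrac1{1+\nu_i}\,\delta\,(e_i+A^{-1}e_i)^T$.
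>
> Output $V$.

The term $e_i$ changes only $b_i$, so it is a dual coordinate step. The term $A^{-1}e_i$ changes only column $i$ of $VA$, which equals $w_i/\sqrt{t_i}$ when $\mu_i=0$. It is therefore a primal coordinate step. After one matrix inversion, the server spends $O(md)$ operations per exchange.

The second algorithm contacts workers in parallel, and reuses old replies from tasks that are nearly independent of the rest. Define
$$R=(I+A)^{-1}(I-A),\qquad S=\tfrac14(A+2I+A^{-1}),\qquad F=\tfrac14(A^{-1}-A).$$
Let $\tau=\lambda_{\max}(S)\ge1$ and $\eta=1/(2\tau)$. Let $J(Z)$ have columns $2\operatorname{prox}_i(z_i)-z_i$, and put $\zeta(Z)=J(Z)-ZR$. One exchange with worker $i$ evaluates the column $\zeta_i(Z)$. Set
$$p_i=\min\{1,\,20\eta/\Lambda_i\},\qquad \ell_i=\lceil\Lambda_i/(8\eta)\rceil .$$

> **Algorithm 2 (parallel).** Start from $Z=0$ and $c_1=\dots=c_m=0$. For each $i$, cut the rounds $0,\dots,T-1$ into consecutive windows of length $\ell_i$. In every complete window, independently choose a uniformly random *refresh round*. In each round:
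> 1. Independently for each $i$, with probability $p_i$ set $\hat\zeta_i=c_i+(\zeta_i(Z)-c_i)/p_i$. Otherwise set $\hat\zeta_i=c_i$.
> 2. If this is a refresh round of worker $i$, store $\zeta_i(Z)$. It serves as $c_i$ throughout the *next* window.
> 3. Update $Z\leftarrow(1-\eta)Z+\eta\,\hat\zeta F$.
>
> Finally, contact every worker once and output $\hat V=J(Z)(I+A)^{-1}$.

If $\nu_i=1$, then row $i$ of $F$ is zero, and worker $i$ is contacted only at the end.

### 5.2 Local Subproblem

In the original variables, $\operatorname{prox}_i(z)=\sqrt{t_i}\,b$, where $b$ minimizes
$$f_i^*(-b)-\sqrt{t_i}\,\langle z,b\rangle+\frac{\rho_i\sigma_{ii}}{2\lambda}|b|^2,\qquad \rho_i=\frac{\lambda(t_i-\mu_i)}{\sigma_{ii}}\in(0,1].$$
Substituting $b=b_i(\alpha)$ gives the local subproblem of DMTRL, with a different linear term and with $\rho_i$ in place of $\rho$. The same local solvers therefore apply. When $\mu_i=0$ we have $\rho_i=1/\nu_i$, so a more strongly related task is damped *less*. Our analysis assumes that the subproblems are solved exactly.

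## 6 Convergence Analysis

Section 6.1 bounds the communication of the two algorithms, and Section 6.2 gives the matching lower bound. Section 6.3 interprets the answer in terms of task relationships. The longer proofs are in the Appendix.

### 6.1 Per-Task Upper Bounds

**Theorem 2.** *After $T$ steps of Algorithm 1,*
$$\mathbb E\|B-B^*\|_M^2\le(1-2/\Gamma)^T\|B^*\|_M^2 .$$
*With $T=\lceil\frac\Gamma2\log\frac1\epsilon\rceil$, the algorithm is $\epsilon$-accurate and $\mathbb EN_i\le1+\frac{1+\nu_i}2\log\frac1\epsilon$ for every $i$.*

*Proof.* Let $\Delta=V-V^*$, and suppose that $i$ is drawn. The definition of $\operatorname{prox}_i$ gives $-(VA)_i-\delta\in\partial g_i(v_i+\delta)$. By (2) and monotonicity of $\partial g_i$,
$$\langle\Delta_i+\delta,\ (\Delta A)_i+\delta\rangle\le0 .$$
The vector $c=e_i+A^{-1}e_i$ satisfies $Ac=Ae_i+e_i$ and $c^TAc=2(1+\nu_i)$. Hence the new error $\Delta^+$ obeys
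$$\|\Delta^+\|_A^2=\|\Delta\|_A^2+\frac2{1+\nu_i}\Big(\langle\delta,\Delta_i+(\Delta A)_i\rangle+|\delta|^2\Big)\le\|\Delta\|_A^2-\frac2{1+\nu_i}\langle\Delta_i,(\Delta A)_i\rangle .$$
Average over $i$ and use $\sum_i\langle\Delta_i,(\Delta A)_i\rangle=\|\Delta\|_A^2$. The last claim follows from $\mathbb EN_i=T(1+\nu_i)/\Gamma$. ∎

**Theorem 3.** *Let $0<\epsilon<1$ and $T=\lceil2\tau\log(\tau/\epsilon)\rceil$. Algorithm 2 is $\epsilon$-accurate, uses $T+1$ rounds, and satisfies*
$$\mathbb EN_i\le1+\frac{28\log(\Gamma/\epsilon)}{\Lambda_i}\qquad\text{for every }i.$$
*Moreover, $\tau\le\kappa$ whenever $D\preceq M\preceq\kappa D$ for some diagonal matrix $D$. For smooth losses this gives $\tau\le1+\rho\max_i\sigma_{ii}/(\lambda\mu_i)$.*

When $1/\mu_i$ is the smoothness bound computed from the spectral norm of the local data, the last expression is the factor in the round bound of Liu et al. (2017, Theorem 8).

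Both algorithms can be run with $O(d)$ bits per message for fixed $M$ and $\epsilon$. Indeed, they take a bounded number of steps, and each step is Lipschitz with a constant independent of $d$. When $\|B^*\|_M\le1$, all messages therefore lie in a ball of radius independent of $d$. Rounding them to a fine net of that ball changes the output by as little as we wish.

### 6.2 Per-Task Lower Bound

**Theorem 4.** *Fix $\Sigma,\lambda,\mu_1,\dots,\mu_m$ and $0<\epsilon<1/(2m)$. For all large $d$ there is a distribution on least-squares instances in $\mathbb R^d$, with $(1/\mu_i)$-smooth $f_i$ and $\|B^*\|_M\le1$, that has the following property. For every sequence of randomized protocols that exchange $o(d^2)$ bits in total,*
$$\Pr\left[\|\hat B-B^*\|_M^2\le\epsilon\ \text{ and }\ N_i<\frac{\log(1/(2m\epsilon))}{2\Lambda_i}\text{ for some }i\right]\longrightarrow0\quad\text{as }d\to\infty .$$
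*The same holds for the error $P(\hat W)-P(W^*)$, with $2m$ replaced by a constant that depends only on $\Sigma,\lambda$ and the $\mu_i$.*

Some limit on bits is necessary, since a worker can describe a least-squares loss in one message of $O(d^2)$ numbers.

**Corollary 5.** *Let $\epsilon\le\Gamma^{-4}$, and consider $\epsilon$-accurate protocols that exchange $o(d^2)$ bits as $d\to\infty$. For every task with $r_i>0$, the least achievable worst-case value of $\mathbb EN_i$ is*
$$\Theta\big(1+\Lambda_i^{-1}\log(1/\epsilon)\big),$$
*with absolute constants. Algorithm 2 attains it for all tasks simultaneously.*

*Proof.* The upper bound is Theorem 3. By Markov's inequality, an $\epsilon$-accurate protocol has error at most $2\epsilon$ with probability at least $1/2$. Theorem 4 then gives
$$\mathbb EN_i\ge\big(\tfrac12-o(1)\big)\left\lceil\frac{\log(1/(4m\epsilon))}{2\Lambda_i}\right\rceil .$$
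Finally, $4m\le\Gamma^2\le\epsilon^{-1/2}$. ∎

In particular, no amount of extra effort by the other workers reduces the cost of worker $i$ by more than a constant factor. The coefficients of $\log(1/\epsilon)$ in Theorems 2 and 4 have ratio $(1+\nu_i)\Lambda_i$. This is below $4.3$ when $r_i^2\ge1/2$, and tends to $2$ as $r_i\to1$.

### 6.3 Effect of Task Relationships on Per-Task Communication

For weights $W$, the covariance update of Zhang and Yeung (2010) returns $\Sigma\propto(W^TW)^{1/2}$. The cost of the next $W$-step can then be bounded from the weights themselves.

**Lemma 6.** *(a) If $\mu_i>0$, then $\nu_i^2\le1+\sigma_{ii}/(\lambda\mu_i)$.*

*(b) If $\Sigma\succ0$, then $\nu_i^2\le\sigma_{ii}\Omega_{ii}$.*

*(c) Let $\Sigma\propto(W^TW)^{1/2}$, where $W$ has linearly independent columns. Then $\nu_i^2\le1/\sin\vartheta_i$, where $\vartheta_i$ is the angle between $w_i$ and the span of the other columns.*

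*Proof.* We have $1/(M^{-1})_{ii}=\min\{x^TMx:x_i=1\}$. This is at least $\mu_i$, which gives (a). If $\Sigma\succ0$, it is at least $1/(\lambda\Omega_{ii})+\mu_i$. Together with $\sigma_{ii}\Omega_{ii}\ge1$, this gives (b). For (c), put $G=W^TW$. Jensen's inequality yields
$$(G^{1/2})_{ii}(G^{-1/2})_{ii}\le\sqrt{G_{ii}(G^{-1})_{ii}}=1/\sin\vartheta_i.\qquad∎$$

Thus a task is expensive only if its weight vector is nearly a linear combination of the others. For a single shared model, $\Sigma=\mathbf{11}^T/m$ and $\mu_i=\mu$, part (a) gives $\Gamma\le2m+\sqrt{m/(\lambda\mu)}$. This recovers the rate of Point-SAGA.

We now compare with accelerated coordinate descent. Grant it the non-uniform sampling bound, exact proximal steps and the best diagonal metric $D\succ0$. Applied to (1) or to its Fenchel dual, its coefficient of $\log(1/\epsilon)$ is of order
$$\mathcal C(M)=\min_{D\preceq M}\sum_i\sqrt{M_{ii}/D_{ii}}\qquad\text{or}\qquad\mathcal C(M^{-1}).$$
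The condition $D\preceq M$ implies $1/D_{ii}\ge(M^{-1})_{ii}$, and the choice $1/D_{ii}=m(M^{-1})_{ii}$ is feasible. Hence
$$\sum_i\nu_i\le\mathcal C(M^{\pm1})\le\sqrt m\sum_i\nu_i .$$
The last example below loses a factor of order $\sqrt m$ for both signs at once.

## 7 Examples

We report exact calculations in place of experiments. Take $m$ even and all $\mu_i=0$, so that the scale of $\Sigma$ does not matter. Let $u=\mathbf1/\sqrt m$, and let $v$ be obtained from $u$ by negating half of its entries.

| Task relationships | $\Sigma$ up to scale | $\rho$ | $\nu_i$ |
|---|---|---|---|
| All pairs have correlation $1/2$ | $I+\mathbf{11}^T$ | $(m+1)/2$ | $\le\sqrt2$ |
| The tasks nearly sum to zero | $I-(1-\delta)uu^T$, $0<\delta<1$ | $\le2$ | $\ge(2m\delta)^{-1/2}$ |
| Two groups with nearly equal means | $I+(m-1)uu^T-(1-\frac1m)vv^T$ | $\ge m/2$ | $\le2$ |

In the first row, $\rho$ grows with $m$, yet each worker needs only $O(\log\frac1\epsilon)$ exchanges. In the second row, no correlation exceeds $1/(m-1)$ in absolute value. Nevertheless, the cost of every worker is unbounded as $\delta\to0$, for every protocol covered by Theorem 4.

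In the third row, the inverse matrix is obtained by interchanging $u$ and $v$. Both matrices have diagonal entries $1+(1-1/m)^2$. Algorithm 1 therefore needs at most $\lceil\frac32m\log\frac1\epsilon\rceil$ exchanges in total. Testing $D\preceq\Sigma$ on $v$ shows that the average of the $D_{ii}$ is at most $1/m$. Convexity gives $\mathcal C(M)\ge m^{3/2}$, and by symmetry $\mathcal C(M^{-1})\ge m^{3/2}$.

## 8 Conclusion and Future Work

We determined how often each worker must communicate in the $W$-step of multi-task relationship learning, up to absolute constants and for every task covariance. The cost depends on the multiple correlation of the task with the rest, and one algorithm attains it for all tasks.

Several questions remain. Our results keep $\Sigma$ fixed and do not bound the number of covariance updates. The lower bound is asymptotic in $d$, and a factor of $2$ separates it from Theorem 2 for strongly related tasks. We also do not know whether these per-task counts can always be combined with an accelerated number of rounds.

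# Appendix

## A Technical Lemmas

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d_0}$. For an orthogonal matrix $O$, let $\gamma_O$ be the law of $(z,\frac12Oz+\frac{\sqrt3}2\xi)$, where $z,\xi\sim\gamma$ are independent. We write $\mathcal L(\cdot\mid\cdot)$ for conditional laws. We use the Donsker–Varadhan inequality
$$\mathbb E_P\,\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^\psi.\tag{3}$$

**Lemma 7.** *Let $O$ be Haar distributed, and let $U\in\mathbb R^{2d_0}$ and $Y$ be jointly distributed with it. Suppose that $I(O;Y)\le s$ with $s\ge1$, and that $\mathbb E\,\mathrm{KL}(\mathcal L(U\mid O,Y)\|\gamma_O)\le a$. Then*
$$\mathbb E\,\mathrm{KL}(\mathcal L(U\mid Y)\,\|\,\gamma\otimes\gamma)\le2a+6\sqrt s .$$

*Proof.* Let $k_O$ be the density of $\gamma_O$ with respect to $\gamma\otimes\gamma$. By Mehler's formula, it is the kernel of an operator that acts on Hermite polynomials of degree $j$ as the $j$-th symmetric power of $O/2$. Hence
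$$\langle k_O,k_{O'}\rangle_{L^2(\gamma\otimes\gamma)}=\sum_j4^{-j}\operatorname{tr}\operatorname{Sym}^j(O^TO')=\det(I-O^TO'/4)^{-1}.$$

We use two classical facts (Weyl, 1939). First, $\mathbb E\det(I-xO)^{-n}=\sum_jx^j\dim\mathcal I_j$ for $|x|<1$, where $\mathcal I_j$ is the space of orthogonally invariant homogeneous polynomials of degree $j$ in $n$ vectors. Second, these invariants are generated by the $n(n+1)/2$ inner products of the vectors. For $0<x<1$ the sum is therefore at most $(1-x^2)^{-n(n+1)/2}$.

For any probability density $\varphi$ with respect to $\gamma\otimes\gamma$, Cauchy–Schwarz now gives
$$\mathbb E_O\Big(\int\!\sqrt\varphi\,d\gamma_O\Big)^n=\big\langle(\sqrt\varphi)^{\otimes n},\,\mathbb E_Ok_O^{\otimes n}\big\rangle\le\big(\mathbb E\det(I-O/4)^{-n}\big)^{1/2}\le e^{n^2}.\tag{4}$$

Let $\varphi_Y$ be the density of $\mathcal L(U\mid Y)$, and put $G=\log\int\sqrt{\varphi_Y}\,d\gamma_O$. Applying (3) given $(O,Y)$ yields $\frac12\mathbb E\log\varphi_Y(U)\le a+\mathbb EG$. Applying (3) given $Y$, with Haar measure as the reference, and using (4) yields $n\,\mathbb EG\le s+n^2$. Take $n=\lceil\sqrt s\,\rceil$. ∎

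**Lemma 8.** *Let $O_1,\dots,O_K$ be independent Haar matrices, and let $z_0\sim\gamma$ be independent of them and public. Put $u_0=z_0/|z_0|$ and $u_k=O_ku_{k-1}$. One party holds the matrices of even index and the other holds those of odd index. Message $t=0,1,\dots$ is sent by the party whose parity is that of $t$.*

*Suppose that the protocol is deterministic and has at most $e^s$ transcripts, with $s\ge1$. If $1\le k\le K$ and the unit vector $y$ is determined by $z_0$ and the messages $0,\dots,k-1$, then*
$$\mathbb E\big[|z_0|^2\langle y,u_k\rangle^2\big]\le C_k\sqrt s,$$
*where $C_k$ depends only on $k$. In particular, $\langle y,u_k\rangle\to0$ in probability if $s=o(d_0^2)$.*

*Proof.* For the analysis, define $z_k=\frac12O_kz_{k-1}+\frac{\sqrt3}2\xi_k$ with fresh independent $\xi_k\sim\gamma$. Let $X_t$ collect the pairs $(O_k,\xi_k)$ with $k\equiv t\pmod2$. Let $\Pi_t$ denote the messages $0,\dots,t$. For $0\le t<K$, set
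$$I_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(z_{t+1}\mid X_t,\Pi_t,z_{\le t})\,\|\,\gamma\big).$$
Given $z_0$, the pair $(X_0,\Pi_0)$ is independent of $z_1$. Lemma 7 with $U=(z_0,z_1)$ and trivial $Y$ gives $I_0\le6\sqrt s$.

Now let $t+2\le K$, and put $Y=(\Pi_t,z_{\le t})$, $U=(z_{t+1},z_{t+2})$ and $O=O_{t+2}$. The inputs $X_t$ and $X_{t+1}$ are independent given $(Y,z_{t+1})$. To see this, reveal $z_0$, then the messages, then $z_1,\dots,z_{t+1}$. Each item after $z_0$ is a function of one input and the earlier items, so conditional independence is preserved.

Message $t+1$ is a function of $(X_{t+1},Y)$, and $z_{t+2}$ is a function of $(X_t,z_{t+1})$. Therefore
$$I_{t+1}=\mathbb E\,\mathrm{KL}(\mathcal L(z_{t+2}\mid Y,z_{t+1})\|\gamma)\le\mathbb E\,\mathrm{KL}(\mathcal L(U\mid Y)\|\gamma\otimes\gamma).$$

We check the hypotheses of Lemma 7. Since $O$ is independent of $z_{\le t}$, we have $I(O;Y)\le H(\Pi_t)\le s$. Since $\xi_{t+2}$ is independent of $(O,Y,z_{t+1})$,
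$$\mathbb E\,\mathrm{KL}(\mathcal L(U\mid O,Y)\|\gamma_O)=\mathbb E\,\mathrm{KL}(\mathcal L(z_{t+1}\mid O,Y)\|\gamma)\le I_t .$$
The last step uses convexity of KL and the fact that $O$ is part of $X_t$. Thus $I_{t+1}\le2I_t+6\sqrt s$, and so $I_{k-1}\le6\cdot2^k\sqrt s$.

By (3), $\frac14\mathbb E\langle y,z_k\rangle^2\le I_{k-1}+\frac12\log2$. Given $z_0$ and all the matrices, $y$ is fixed and $z_k$ has mean $2^{-k}|z_0|u_k$. Jensen's inequality gives the stated bound. The last claim follows because $|z_0|^2/d_0\to1$ in probability. ∎

## B Technical Proofs

### B.1 Proof of Lemma 1

The $f_i$ are finite, so Fenchel duality gives $\min P=-\min\Phi$, $W^*=B^*\Sigma/\lambda$ and $-b_i^*\in\partial f_i(w_i^*)$. We also have $f_i^*(-b_i(\alpha))\le\frac1{n_i}\sum_j(l^i_j)^*(-\alpha^i_j)$. The dual objective of DMTRL is therefore at most $-\Phi(B(\alpha))$, and its gap is at least $\Phi(B(\alpha))-\Phi(B^*)$. Strong convexity of (1) proves (a).

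For (b), expanding the regularizer gives
$$P(W)-P(W^*)=\frac1{2\lambda}\|B-B^*\|_\Sigma^2+\sum_i\big[f_i(w_i)-f_i(w_i^*)+\langle b_i^*,w_i-w_i^*\rangle\big].$$
Each bracket is nonnegative. It is at most $|w_i-w_i^*|^2/(2\mu_i)$ in the smooth case, and at most $2L|w_i-w_i^*|$ in the Lipschitz case. Finally, $\Sigma/\lambda\preceq M$, and Cauchy–Schwarz gives $|w_i-w_i^*|\le\delta\sqrt{\sigma_{ii}/\lambda}$. ∎

### B.2 Proof of Theorem 3

**Fixed point.** Let $H=I-R^2=4A(I+A)^{-2}$. Then
$$S=H^{-1},\qquad FH=R,\qquad FHF=S-I,\qquad S_{ii}=\tfrac12(1+\nu_i).$$
Put $Z^*=V^*(I-A)$ and $Y^*=V^*(I+A)$. By (2), $J(Z^*)=Y^*$, and clearly $Y^*R=Z^*$. Hence $\zeta^*:=\zeta(Z^*)=Y^*H$ and $\zeta^*F=Z^*$.

If $\nu_i=1$, then $(FHF)_{ii}=0$, so row $i$ of $F$ vanishes. For such $i$ we may pretend that $\hat\zeta_i=\zeta_i(Z)$, and we omit these tasks from all variance terms.

**One round.** Let $\Delta=Z-Z^*$ and $\xi=\zeta(Z)-\zeta^*$. The map $J$ is nonexpansive, so $|\xi+\Delta R|\le|\Delta|$. Equivalently,
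$$2\langle\xi,\Delta R\rangle\le\|\Delta\|_H^2-|\xi|^2.\tag{5}$$
The update is $\Delta^+=(1-\eta)\Delta+\eta(\hat\zeta-\zeta^*)F$. Given the past, the columns of $\hat\zeta$ are independent and unbiased. Thus
$$\mathbb E\|\Delta^+\|_H^2=(1-\eta)^2\|\Delta\|_H^2+2\eta(1-\eta)\langle\xi,\Delta R\rangle+\eta^2\|\xi\|_{S-I}^2+\frac\eta2\sum_i\beta_i|\zeta_i(Z)-c_i|^2,$$
where $\beta_i=\eta(\nu_i-1)(1/p_i-1)$.

In round $k$, write $\Psi_k=\mathbb E\|\Delta\|_H^2$, $x_{i,k}=\mathbb E|\xi_i|^2$ and $y_{i,k}=\mathbb E|c_i-\zeta_i^*|^2$. Use (5), the bound $S-I\preceq(\tau-1)I$, and $\eta\tau=1/2$. This gives
$$\Psi_{k+1}\le(1-\eta)\Psi_k+\eta\sum_i\Big[-\tfrac12x_{i,k}+\beta_i(x_{i,k}+y_{i,k})\Big].\tag{6}$$

**Old replies.** Let $G_i=(1-\eta)^{-2\ell_i}$. Since $\eta\le1/2$, we have $(1-\eta)^{-1}\le\min\{2,e^{2\eta}\}$, and hence $G_i\le4e^{\Lambda_i/2}$. Also $\beta_i\le(\nu_i-1)\Lambda_i/20$ and $\nu_i-1=2/(e^{\Lambda_i}-1)$. Therefore
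$$\beta_i(1+G_i)\le\frac{\Lambda_i}{4\sinh(\Lambda_i/2)}\le\frac12.\tag{7}$$

The choice of a refresh round does not affect the iterates within its own window. After the first window, $y_{i,k}$ is therefore the average of $x_{i,k'}$ over the preceding window. In the first window, $y_{i,k}=|\zeta_i^*|^2$.

The weights $\omega_k=(1-\eta)^{-k-1}$ vary by a factor of at most $G_i$ over two consecutive windows. Using also $\eta\ell_i\le(1-\eta)^{-\ell_i}$, we get
$$\eta\sum_{k<T}\omega_ky_{i,k}\le G_i|\zeta_i^*|^2+G_i\,\eta\sum_{k<T}\omega_kx_{i,k}.$$
Multiply (6) by $\omega_k$, sum over $k<T$, and apply (7). The terms $x_{i,k}$ have nonpositive total, so
$$(1-\eta)^{-T}\Psi_T\le\|Z^*\|_H^2+\tfrac12|\zeta^*|^2=\|Y^*\|^2_{R^2H+H^2/2}\le\|Y^*\|_H^2=4\|V^*\|_A^2 .$$

**Output and counts.** We have
$$4\|\hat V-V^*\|_A^2=\|J(Z)-Y^*\|_H^2\le|\Delta|^2\le\tau\|\Delta\|_H^2 .$$
The expected error is thus at most $\tau(1-\eta)^T\|V^*\|_A^2\le\epsilon\|V^*\|_A^2$. Next,
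$$\mathbb EN_i\le1+Tp_i+T/\ell_i\le1+28T\eta/\Lambda_i .$$
Since $\tau\le\operatorname{tr}S=\Gamma/2$, we have $T\eta\le\log(\tau/\epsilon)+\frac12\le\log(\Gamma/\epsilon)$.

**Rounds.** Suppose that $D\preceq M\preceq\kappa D$. Both $M_{ii}$ and $1/(M^{-1})_{ii}$ lie in $[D_{ii},\kappa D_{ii}]$, and so does their geometric mean $t_i$. The spectrum of $A$ therefore lies in $[1/\kappa,\kappa]$, which gives $\tau\le\kappa$. Diagonal dominance gives $\Sigma\preceq\rho\operatorname{diag}(\sigma_{ii})$. For smooth losses, take $D=\operatorname{diag}(\mu_i)$. ∎

### B.3 Proof of Theorem 4

Assume first that all $\mu_j>0$. There is nothing to prove for tasks with $r_i=0$. For each other task $i$ we build one block of features, in which worker $i$ plays against everyone else.

Fix such an $i$, and drop the index from $r,\nu,\Lambda$. Put $q=e^{-\Lambda/2}$, so that
$$q+1/q=2/r,\qquad(1-q^2)/(1+q^2)=1/\nu .$$
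Let $n\ge0$ be the largest integer strictly below $\log(1/(2m\epsilon))/(2\Lambda)$. Then $\frac12q^{4n}>m\epsilon$.

**The instance.** The block is an orthogonal sum of levels $H_0,\dots,H_K$, each a copy of $\mathbb R^{d_0}$. The constant $K$ is chosen below. Draw $O_k$ and $u_k$ as in Lemma 8, and regard $u_k$ as a vector in $H_k$. Let
$$E_0=H_0,\qquad E_k=\{x\oplus O_kx\}\subset H_{k-1}\oplus H_k\quad(1\le k\le K).$$
Let $Q$ be the orthogonal projection onto the sum of the odd $E_k$, and $Q'$ the one onto the sum of the even $E_k$. Define $a_0=2u_0$, $a_k=u_{k-1}+u_k$ for $1\le k\le K$, and $a_{K+1}=0$. Then
$$Q'a_k=\tfrac12(a_{k-1}+a_{k+1})\ \ (k\text{ odd}),\qquad Qa_k=\tfrac12(a_{k-1}+a_{k+1})\ \ (k\ge2\text{ even}),\qquad Qa_0=a_1,$$
for $k\le K$.

Set $x_k=q^k-q^{2K+2-k}$ for $1\le k\le K+1$, and $x_0=rx_1/2$. Then $x_{K+1}=0$, and $x_k=\frac r2(x_{k-1}+x_{k+1})$ for $2\le k\le K$. The vectors $b=\sum_{k\text{ odd}}x_ka_k$ and $b'=\sum_{k\text{ even}}x_ka_k$ therefore satisfy
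$$rQ'b=b',\qquad b-rQb'=c\,a_1,\qquad\text{where }c=x_1-rx_0-rx_2/2.\tag{8}$$

Give the workers the losses
$$f_i(w)=\frac1{2\mu_i}|Qw-cM_{ii}a_1|^2,\qquad f_j(w)=\frac1{2\mu_j}|Q'w|^2\quad(j\ne i).$$
These are least-squares losses with the required smoothness. Their data points are scaled orthonormal bases of the ranges of $Q$ and $Q'$. The data of worker $i$ depend only on $z_0$ and the odd matrices. The data of the other workers depend only on the even matrices.

**The solution.** Here $h_j$ is the indicator of the range of $Q'$, and $h_i$ is the indicator of the range of $Q$ minus $\langle cM_{ii}a_1,\cdot\rangle$. A feasible $B$ is therefore optimal exactly when
$$Q(BM)_i=cM_{ii}a_1,\qquad Q'(BM)_j=0\quad(j\ne i).$$
Let $\theta\in\mathbb R^m$ be the regression vector defined by $\theta_i=0$ and $(M\theta)_j=M_{ji}$ for $j\ne i$. The Schur complement formula gives $\theta^TM\theta=(M\theta)_i=r^2M_{ii}$. By (8), the optimality conditions hold for
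$$B^*=b\,e_i^T-b'\theta^T/r .$$

The part of $B^*$ in level $k$ is $u_k\psi_k^T$, with $\psi_k$ deterministic. Explicitly, $\psi_0=x_1(e_i-\theta)$, and for $k\ge1$,
$$\psi_k=x_ke_i-x_{k+1}\theta/r\ \ (k\text{ odd}),\qquad\psi_k=x_{k+1}e_i-x_k\theta/r\ \ (k\text{ even}).$$
As $K\to\infty$, we have $\psi_0^TM\psi_0\to M_{ii}q^2/\nu^2$. For $k\ge1$,
$$\psi_k^TM\psi_k=M_{ii}(x_k^2+x_{k+1}^2-2rx_kx_{k+1})\longrightarrow M_{ii}\,q^{2k}(1-q^2)/\nu .$$
Since $0\le x_k\le q^k$, dominated convergence gives
$$\frac{\sum_{k>2n}\psi_k^TM\psi_k}{\|B^*\|_M^2}\longrightarrow\frac\nu{\nu+1}\,q^{4n}>m\epsilon.\tag{9}$$

Fix $K$ so large that the left side of (9) exceeds $m\epsilon$ in every block. Rescale the labels, and with them the $\psi_k$, so that each block has $\|B^*\|_M^2=1/m$. Then
$$\sum_{k>2n}\psi_k^TM\psi_k>\epsilon.\tag{10}$$
Draw the blocks independently, place them on disjoint coordinates, and add the losses. Take $d_0=\lfloor d/(m(K+1))\rfloor$ and leave the remaining coordinates unused. The problem separates over the blocks, and $\|B^*\|_M\le1$.

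**Reduction to two parties.** Fix $i$, the randomness of the protocol, and all the other blocks. Stop the protocol with output $0$ if it is about to contact worker $i$ for the $(n+1)$-th time. This changes nothing on the event $N_i\le n$.

Worker $i$ is the odd party of Lemma 8. The server and the other workers together form the even party. After padding with empty messages, the exchanges with worker $i$ are the messages $0,\dots,2n-1$.

Let $\hat B^{(k)}$ be the part of the output in level $k$ of block $i$. Let $y_k$ be the unit vector along $\hat B^{(k)}M\psi_k$, chosen arbitrarily if this vector is zero. As message $2n$, let the even party send unit vectors within $1/d_0$ of all the $y_k$. This takes $O(d_0\log d_0)$ bits. All later messages are empty.

The number of transcripts is $e^{o(d_0^2)}$. Lemma 8 shows that $\langle y_k,u_k\rangle\to0$ in probability for every $k>2n$, uniformly over the choices that we fixed. By Cauchy–Schwarz,
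$$|\langle u_k,\hat B^{(k)}M\psi_k\rangle|\le|\langle y_k,u_k\rangle|\;\|\hat B^{(k)}\|_M\,(\psi_k^TM\psi_k)^{1/2}.$$
Expanding the square and minimizing over $\|\hat B^{(k)}\|_M$ gives
$$\|\hat B^{(k)}-u_k\psi_k^T\|_M^2\ge\big(1-\langle y_k,u_k\rangle^2\big)\,\psi_k^TM\psi_k.\tag{11}$$
Sum over $k>2n$ and use (10). The probability that $N_i\le n$ and the error is at most $\epsilon$ tends to zero. A union bound over $i$ proves the first claim.

**Non-smooth classes.** If some $\mu_j=0$, build the instance with a small positive value in its place. The instance still belongs to the given class. As this value tends to zero, the modified matrix, its norm, and the numbers $\nu$ and $q$ converge to the original ones. The inequality in (9) is strict, so the argument goes through with the same $n$ for a sufficiently small value.

**Primal error.** Every feasible $\hat W$ has the form $\hat B\Sigma/\lambda$. By Lemma 1(b), its suboptimality is at least $\frac1{2\lambda}\|\hat B-B^*\|_\Sigma^2$. The reduction and (11) remain valid with $\Sigma$ in place of $M$. Before rescaling, as $K\to\infty$,
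$$\psi_{2n+1}-\psi_{2n+2}\longrightarrow q^{2n+1}(1-q^2)\,e_i .$$
Since $\sigma_{ii}>0$, for large $K$ the rescaled vectors satisfy $\frac1{2\lambda}\sum_{k>2n}\psi_k^T\Sigma\psi_k\ge c'q^{4n}$. Here $c'>0$ depends only on $\Sigma,\lambda$ and the $\mu_j$. The same argument now gives the second claim, with $1/c'$ in place of $2m$. ∎
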